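\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sparse graphons and the number of blocks needed to imitate them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network histogram approximates a graphon by a stochastic blockmodel. We ask how many blocks are needed for the stronger property that no test applied to the observed network can tell the two apart, and we answer this question for sparse networks. Suppose there are $n$ nodes, with average degree $d$ satisfying $\log^3 n\le d=n^{o(1)}$. Over $\alpha$-H\"older graphons, the number of blocks required is
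\[
\omega^{\{1+o(1)\}\log n/\log(\log n/\log d)},\qquad\text{where }\omega^{2\alpha+1}=\omega+1 .
\]
This grows more slowly than every power of $n$, however small the H\"older exponent. The base $\omega$ is the plastic number for Lipschitz graphons and the golden ratio for $\alpha=1/2$. One fixed graphon attains the bound at all these sparsity levels. Unequal block sizes are essential: with a single bandwidth, a power of $n$ is required.
\end{abstract}

This article determines how many blocks a stochastic blockmodel needs in order to pass for a sparse network generated by a graphon. The question comes from the work of Olhede and Wolfe~\cite{OW}, who introduced the network histogram and argued that blockmodels are universal. With a single block size, or bandwidth, they approximate any H\"older graphon in mean square, and so fitted blocks need not be read as communities. A scientist who believes in communities could reply that an approximation leaves a residue, and that a good enough test would find it. We ask when no test can.

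The accuracy of blockmodel approximation is well understood~\cite{WO,GLZ,KTV}. Averaging an $\alpha$-H\"older graphon over $k\times k$ bins leaves a squared error of order $k^{-2\alpha}$. By coupling the latent variables, one deduces that the two random graphs are indistinguishable once $k\gg(nd)^{1/(2\alpha)}$, for $n$ nodes of average degree $d$. We know of no better published bound for sparse networks. A power of $n$ may even seem unavoidable, since the approximation error decays polynomially in $k$, while counts of small trees are observed with relative precision near $n^{-1/2}$.

Indistinguishability of random graphs has been studied for prescribed edge probabilities~\cite{Janson}, for fixed kernels at bounded average degree~\cite{BR}, and for blockmodels below the detection threshold~\cite{MNS}. The closest analogue of our question concerns Gaussian mixtures. There the number of components needed to imitate an arbitrary mixture is called the statistical degree~\cite{PW}. Ma, Wu and Yang~\cite{MWY} bound it above by matching moments, and below through the rank of moment matrices. We follow the same broad plan, with tree densities as the moments. Their arguments, however, rely on independent observations and an analytic kernel, and neither is available here.

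We will show that $n^{o(1)}$ blocks suffice whenever $d=n^{o(1)}$, and will identify the exponent to first order. The reason is that a node of a sparse network is seen only through its neighbors, which are seen only through theirs. The smoothness of the graphon is therefore used again at every step, and the gains compound.

\section{From approximation to imitation}

\subsection{Sparse exchangeable networks}

A \emph{model} consists of a probability space $(\cX,\mu)$ and a symmetric kernel $f\ge0$ on $\cX^2$ with $\rho f\le1$, where $\rho=\rho_n$ is a sparsity parameter. It generates a simple graph on $n$ nodes by drawing $\xi_1,\dots,\xi_n$ independently from $\mu$, and then independently
\[
A_{ij}\mid\xi\sim\operatorname{Bernoulli}\{\rho f(\xi_i,\xi_j)\},\qquad 1\le i<j\le n .
\]
We write $(\cT g)(x)=\int f(x,y)g(y)\,\mu(dy)$, and call $q=\cT1$ the degree function.

For a graphon, $\mu$ is Lebesgue measure on $[0,1]$, and we denote the law of $A$ by $P_f$. Fix $0<\alpha\le1$, $M>0$ and $0<b<1$. Let $\cF$ be the class of graphons with
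\[
f\ge b,\qquad \textstyle\iint f=1,\qquad |f(x,y)-f(x',y)|\le M|x-x'|^\alpha .
\]
Throughout we assume that $d=n\rho$ satisfies
\begin{equation}\label{eq:regime}
\log^3n\le d=n^{o(1)} .
\end{equation}
The smoothness, the positivity and the lower limit on the degree follow~\cite{OW}. Constants $C$ may depend on $\alpha$, $M$ and $b$, and $n$ is always taken to be large.

\subsection{Blockmodels that imitate a graphon}

A \emph{blockmodel} is a model in which $\mu$ is supported on finitely many points, called blocks. Their masses and edge probabilities are unrestricted, and may depend on $n$. With $\TV$ denoting total variation distance, define
\[
\delta_n(f,k)=\inf\{\TV(P_f,P): P\text{ is the law of a blockmodel with at most $k$ blocks}\}.
\]
If $\delta_n(f,k)\to0$, then some blockmodel defeats every test. If $\delta_n(f,k)\to1$, then every blockmodel can be told from $f$ with vanishing error.

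Let $\omega>1$ be the root of $\omega^{2\alpha+1}=\omega+1$, and put
\[
\Lambda=\log\Bigl(\frac{\log n}{\log d}\Bigr),\qquad k^*=\omega^{(\log n)/\Lambda}.
\]
By~\eqref{eq:regime} we have $\Lambda\to\infty$, so that $k^*=n^{o(1)}$ and $d=(k^*)^{o(1)}$.

The number $\omega$ will enter through an entropy inequality. Set $\lambda=2\log\omega$ and $p=\omega^{-2\alpha-1}$, so that $1-p=\omega^{-2\alpha}$ and $p<1/2$. Gibbs' inequality gives, for $i,j\ge0$,
\begin{equation}\label{eq:gibbs}
(i+j)\log(i+j)-i\log i-j\log j\le\lambda\{\alpha(i+j)+j/2\},
\end{equation}
with equality when $j=p(i+j)$.

\section{Determining the number of blocks}

\subsection{Universality in total variation}

Our first result shows that slightly more than $k^*$ blocks always suffice.

\begin{theorem}[Sufficient number of blocks]\label{thm:upper}
For every $\eta>0$,
\[
\sup_{f\in\cF}\delta_n\bigl(f,(k^*)^{1+\eta}\bigr)\longrightarrow0 .
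\]
\end{theorem}

\begin{proof}
All bounds below are uniform over $\cF$. Set
\[
L=\lceil\log_2n\rceil,\qquad\theta=d^{-3},\qquad K=\lceil d^{4/\alpha}\rceil .
\]
Divide $[0,1]$ into $K$ equal bins, and let $c(x)$ be the bin of $x$. Divide each bin into $\lceil n^{3/\alpha}\rceil$ equal parts, and let $\mu$ be uniform on the set $\cX$ of their midpoints. Rounding the latent variables to $\cX$ changes the law of $A$ by $O(1/n)$ in total variation, so we may work with $(\cX,\mu)$.

Let $\bar f_{cc'}$ be the value of $f$ at the center of a pair of bins, and define $r$ by
\begin{equation}\label{eq:binned}
f(x,y)=\bar f_{c(x)c(y)}+\theta\,r(x,y).
\end{equation}
Then
\begin{equation}\label{eq:rsmooth}
|r|\le2M/d,\qquad |r(x,y)-r(x',y)|\le K|x-x'|^\alpha\quad\text{if }c(x)=c(x').
\end{equation}
A \emph{binned model} is any pair $(\mu,r)$ on $\cX$ in which each bin has mass $1/K$, and $r$ is symmetric with $|r|\le1/8$. Its kernel is given by~\eqref{eq:binned}, always with the same $\bar f$.

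Let $\chi(x)\in\R^K$ be $\sqrt K$ times the coordinate vector of $c(x)$. For a tree $T$, define the tensor
\[
t(T)=\int\prod_{uv\in E(T)}r(x_u,x_v)\bigotimes_{v\in V(T)}\chi(x_v)\prod_{v\in V(T)}\mu(dx_v).
\]
Primes will indicate a second binned model. Our scaling makes the Euclidean norm $\|t(T)-t'(T)\|$ the root mean square difference between the densities of $T$ in $r$ and in $r'$, conditional on independent uniform bins for its vertices.

For a function $G$ with values in a Hilbert space, put
\[
(\cR G)(x)=\int r(x,y)\,\chi(y)\otimes G(y)\,\mu(dy).
\]
For a rooted plane tree $T$ whose root has branches $T_1,\dots,T_j$, define $F_T=\cR F_{T_1}\otimes\dots\otimes\cR F_{T_j}$, the empty product being $1$. Then $t(T)=\int\chi\otimes F_T\,d\mu$. Let $F=\bigoplus_TF_T$ be the orthogonal sum over all such trees in which no vertex has more than $L$ children.

We now apply the results of Appendix~\ref{app:upper}. By Proposition~\ref{prop:width}, the range of $F$ is within $n^{-1/4}$ of a subspace of dimension $D_1\le(k^*)^{1/2+o(1)}$, and within $n^{-1/2}$ of one of dimension $D_2\le(k^*)^{1+o(1)}$. Proposition~\ref{prop:blocks} then supplies a binned model with at most
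\[
K^3(D_1^2+D_2)\le(k^*)^{1+o(1)}
\]
blocks, for which $\|t(T)-t'(T)\|\le CL^2n^{-1/2}$ whenever $T$ has at most $L$ edges. By Proposition~\ref{prop:trees}, the Kullback--Leibler divergence between the two laws is at most $Cd^{-5}L^6=O(d^{-3})$. Pinsker's inequality completes the proof.
\end{proof}

This theorem limits what a goodness-of-fit test can achieve. Consider any test whose level is controlled over all blockmodels with $n^\eta$ blocks, for some fixed $\eta>0$. Its asymptotic power against every graphon in $\cF$ is at most its level.

\subsection{A graphon that needs this many blocks}

The constant $\omega$ cannot be improved, even for a graphon that is held fixed as the network grows.

\begin{theorem}[Necessary number of blocks]\label{thm:lower}
There is a graphon $f\in\cF$ such that, for every sequence $\rho_n$ satisfying~\eqref{eq:regime} and every $0<\eta<1$,
\[
\delta_n\bigl(f,(k^*)^{1-\eta}\bigr)\longrightarrow1 .
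\]
\end{theorem}

\begin{proof}
For a tree $T$ and real numbers $|\zeta_u|\le d^{1/6}$, consider the following function of a model:
\begin{equation}\label{eq:tau}
\tau(T,\zeta)=\int\prod_{uu'\in E(T)}f(x_u,x_{u'})\prod_{u\in V(T)}e^{\ii\zeta_uq(x_u)}\,\mu(dx_u).
\end{equation}
A \emph{tree functional of size $v$} is a linear combination of such terms, for trees with at most $v$ vertices, whose coefficients have moduli summing to at most $2^v$.

Take $f$ from Proposition~\ref{prop:hard} in Appendix~\ref{app:lower}. Fix an odd $J\ge3$, and let $m=\lfloor(J+2)^{-1}\log_2k^*\rfloor$. Then
\[
m\log2\sim\frac{\lambda\log n}{2(J+2)\Lambda},\qquad\log(m/\log d)\sim\Lambda .
\]
By that proposition, every blockmodel with at most $2^{(J-2)m}$ blocks differs from $f$ by at least $n^{-(J+1)/(2J+4)+o(1)}$ in a tree functional of size $v$, where $v\log d=O(m)=o(\log n)$. The exponent exceeds $-1/2$, and so Proposition~\ref{prop:test} gives $\delta_n(f,2^{(J-2)m})\to1$. Since $2^{(J-2)m}=(k^*)^{(J-2)/(J+2)+o(1)}$, it remains only to choose $J$ large.
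\end{proof}

When the average degree is a power of $\log n$, the two theorems place the transition at $\omega^{\{1+o(1)\}\log n/\log\log n}$ blocks. For Lipschitz graphons $\omega^3=\omega+1$, so that $\omega=1.3247\ldots$; for $\alpha=1/2$ we obtain $\omega=(1+\sqrt5)/2$.

The proofs explain this equation in the same way. Suppose that trees can express $D'$ independent functions of a node and $D''$ independent functions of its neighbor. Joining them by an edge can yield $D'D''$ functions. To make these independent, the graphon must vary at scale $1/(D'D'')$, which costs a factor $(D'D'')^{-\alpha}$ in amplitude. Passing $D''$ functions through one bounded kernel costs a further $(D'')^{-1/2}$. Inequality~\eqref{eq:gibbs} identifies the cheapest way to repeat this step, and the process stops when the amplitude reaches the noise level $n^{-1/2}$.

\section{The cost of a single bandwidth}

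The blocks of a network histogram have a common size, whereas those in Theorem~\ref{thm:upper} do not. This difference cannot be removed, whatever edge probabilities are assigned to the blocks.

\begin{theorem}[Equally likely blocks]\label{thm:equal}
Let $0<\eta<1/(8\alpha+2)$. There are graphons $f_n\in\cF$ such that $\TV(P_{f_n},P)\to1$, uniformly over the laws $P$ of blockmodels with at most $n^{1/(8\alpha+2)-\eta}$ blocks of equal mass.
\end{theorem}

\begin{proof}
Let $a=n^{-1/(8\alpha+2)+\eta/2}$. Put $u(x)=c\,a^\alpha\sin(2\pi x/a)$ on $[0,a]$, and $u=0$ elsewhere. For a small constant $c>0$, the graphon $f_n(x,y)=1+u(x)+u(y)$ lies in $\cF$, and has $q=1+u\le2$. The moments $m_j=\int(q-1)^j\,d\mu$, for $j=2,4$, are combinations of star densities, and so are tree functionals of size $5$. For $f_n$ they satisfy
\[
m_2\asymp a^{1+2\alpha},\qquad m_4\asymp a^{1+4\alpha},\qquad m_4/2\ge n^{-1/2+\eta/2}.
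\]
A model with $k$ blocks of equal mass has $m_4'\le k(m_2')^2$. If it matched both moments to within $m_4/2$, we would have $m_4/2\le4km_2^2$. Then $ka$ would be bounded away from zero, contrary to our choice of $a$. Proposition~\ref{prop:test} now applies.
\end{proof}

The histogram obtained by averaging the graphon itself over equal bins can fail even for $f(x,y)=1+c(x+y-1)$. Averaging lowers $\int q^2$ by $c^2/(12k^2)$, and the estimator in the proof of Proposition~\ref{prop:test} detects this whenever $k\le n^{1/4-\eta}$. For comparison, the oracle bandwidth of~\cite{OW} corresponds to $k\asymp(nd)^{1/4}$.

\section{Discussion}

Blockmodels are universal for sparse H\"older networks in a strong sense. One with $n^{o(1)}$ blocks reproduces the whole distribution of the data. Thus no feature of such a network can certify that its nodes vary along a continuum, as opposed to belonging to that many types. The same conclusion holds for H\"older kernels on a cube of any fixed dimension, since these can be represented on $[0,1]$ with a smaller exponent~\cite{JO}.

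Estimation and imitation also place different demands on block sizes. Equal sizes attain the usual rate of mean-square approximation~\cite{OW,KTV}. For imitation, they raise the worst-case number of blocks from $n^{o(1)}$ to a power of $n$. We do not claim that the power in Theorem~\ref{thm:equal} is the best possible.

Finally, our blockmodel is built from knowledge of $f$, and $\Lambda$ grows very slowly, so $k^*$ is not a rule for selecting a bandwidth in practice. The results do not cover degrees outside~\eqref{eq:regime}, or graphons that are allowed to vanish.

\appendix

\section{Auxiliary results for the proof of Theorem~\ref{thm:upper}}\label{app:upper}

We keep the notation of that proof, noting that $L^3\le Cd$ and $\log|\cX|=O(\log n)$. Write $\|G\|_\infty=\max_x\|G(x)\|$. In any binned model, the Cauchy--Schwarz inequality within each bin gives
\begin{equation}\label{eq:contract}
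\Bigl\|\int\chi\otimes G\,d\mu\Bigr\|\le\|G\|_\infty,\qquad\|\cR G\|_\infty\le\tfrac18\|G\|_\infty .
\end{equation}
There are at most $4^s$ rooted plane trees with $s$ edges, so $\|F\|_\infty^2\le\sum_s(4/64)^s=16/15$. Grouping trees by the degree of the root identifies the Hilbert space $H$ in which $F$ takes values with $\bigoplus_{j=0}^L(\R^K\otimes H)^{\otimes j}$. Under this identification,
\begin{equation}\label{eq:fixed}
F=\Phi(\cR F),\qquad\Phi(u)=\bigoplus_{j=0}^Lu^{\otimes j}.
\end{equation}
The ball $\|u\|\le1/4$ contains the range of $\cR F$. On this ball $\Phi$ is bounded by $2$ and is $2$-Lipschitz.

\begin{proposition}[Trees determine the law]\label{prop:trees}
Suppose two binned models satisfy $\|t(T)-t'(T)\|\le\varepsilon$ for all trees with at most $L$ edges. Then the Kullback--Leibler divergence between their laws is at most $Cd^{-5}(1+nL^2\varepsilon^2)$.
\end{proposition}

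\begin{proof}
It suffices to bound the divergence when the bins $c=(c_1,\dots,c_n)$ of the nodes are also observed. These are independent and uniform in both models. We reveal them first, and then reveal the pairs $e=\{i,j\}$ in a fixed order. Put
\[
p_e=\rho\bar f_{c_ic_j},\qquad r_e=r(\xi_i,\xi_j),\qquad a_e=\frac{\rho\theta(A_e-p_e)}{p_e(1-p_e)},
\]
so that $|a_e|\le C\theta(A_e+\rho)$. Given $\xi$, the likelihood ratio of $A_e$ with respect to $\operatorname{Bernoulli}(p_e)$ is $1+a_er_e$. For a pair $o$, define the rational function
\[
G(z)=\frac{\E\{r_o\prod_{e<o}(1+z_er_e)\mid c\}}{\E\{\prod_{e<o}(1+z_er_e)\mid c\}} .
\]
The probability that $A_o=1$ given the past is $p_o+\rho\theta G(a)$, and $|G(a)|\le1$. In both models this probability lies in $[b\rho/2,1/2]$. By the chain rule, the divergence is at most $C\rho\theta^2\sum_o\E\{G(a)-G'(a)\}^2$. It is therefore enough to show that
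\begin{equation}\label{eq:predict}
\E\{G(a)-G'(a)\}^2\le C(L^2\varepsilon^2+1/n).
\end{equation}

Except on an event of probability $1/n$, all degrees are at most $Cd$. Then $\sum_{e\ni i}|a_e|\le C\theta d=o(1)$ for every node $i$, and we work on this event. We truncate a Taylor series inside a zero-free region, as in Barvinok's method~\cite{Barvinok}. Let $|s|\le2$ be complex. By Lemma~\ref{lem:zero}, the denominator of $G(sa)$ is nonzero. Inserting a factor $1+wr_o$, the same lemma gives $1+wG(sa)\ne0$ for all $|w|\le1/48$, and so $|G(sa)|\le48$. Hence, if $g_m$ are the Taylor coefficients of $G$ at zero,
\[
G(a)-G'(a)=\sum_{|m|<L}(g_m-g'_m)a^m+O(1/n).
\]

Let $S$ be the support of the multi-index $m$, and set $z_e=0$ for $e\notin S$. Any component of the graph $S\cup\{o\}$ not containing $o$ cancels from $G$. Thus $g_m=g'_m=0$ unless that graph is connected. On the polydisc $|z_e|\le1/(4L)$, $e\in S$, the denominators are within $e^{1/4}-1$ of $1$, and the numerators have modulus at most $e^{1/4}$. Let $\Delta_S\le4$ be the maximum of $|G-G'|$ there; it depends only on $c$. Cauchy's estimate gives $|g_m-g_m'|\le(4L)^{|m|}\Delta_S$. As $4L|a_e|\le1/2$, summing over multiplicities yields
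\[
|G(a)-G'(a)|\le\sum_SB_S\Delta_S+O(1/n),\qquad B_S=\prod_{e\in S}8L|a_e| ,
\]
where $|S|<L$ and $S\cup\{o\}$ is connected. Each such $S$ splits into two connected sets, possibly empty, attached to the ends of $o$. The first part of Lemma~\ref{lem:zero} therefore gives $\sum_SB_S\le2$. By Cauchy--Schwarz, the left side of~\eqref{eq:predict} is at most $C\sum_S\E(B_S\Delta_S^2)+C/n$. Moreover $\E(B_S\mid c)\le(CL\theta\rho)^{|S|}$, since the edges are independent given $\xi$.

Suppose that $S\cup\{o\}$ is a tree. The coefficients of the numerator and denominator of $G$ are then conditional densities of forests. Each is a product of at most $L$ tree densities bounded by $1$, and so differs between the models by at most $L\varepsilon$ in root mean square over $c$. Since $\sum_{S'\subseteq S}(4L)^{-|S'|}\le e^{1/4}$, Minkowski's inequality gives $\E\Delta_S^2\le CL^2\varepsilon^2$.

Among sets with $|S|=s$, at most $n^s(s+2)^{2s}$ form a tree with $o$. The others have at most $s-1$ nodes outside $o$, and number at most $2n^{s-1}(s+2)^{2s}$. Consequently
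\[
\sum_S\E(B_S\Delta_S^2)\le C(L^2\varepsilon^2+1/n)\sum_{s\ge0}(CL^3\theta d)^s .
\]
As $L^3\theta d=O(1/d)$, this proves~\eqref{eq:predict}.
\end{proof}

\begin{proposition}[Dimension of the tree functions]\label{prop:width}
Assume~\eqref{eq:rsmooth}, and fix $\gamma>0$. There is an orthogonal projection $P$ on $H$, of rank at most $(k^*)^{2\gamma+o(1)}$, with $\|F-PF\|_\infty\le n^{-\gamma}$.
\end{proposition}

\begin{proof}
For $\ell\ge1$, divide $[0,1]$ into $K^\ell$ equal intervals $I$. Let $\mathcal C_\ell$ be the union of the convex hulls of the sets $\cR F(I\cap\cX)$; these unions decrease with $\ell$. Let $V_\ell$ be a subspace of dimension at most $2K^\ell$ that minimizes
\[
w_\ell=\sup_{u\in\mathcal C_\ell}\operatorname{dist}\{\Phi(u),V_\ell\}.
\]
The minimum is attained, because $\Phi(\mathcal C_1)$ spans a finite-dimensional space. Put $V_0=\{0\}$ and $w_0=2$. By~\eqref{eq:fixed}, the range of $F$ is within $w_\ell$ of $V_\ell$. We will derive a recursion for $w_\ell$.

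First consider the set $\mathcal B=\{\int\phi\,\chi\otimes F\,d\mu:|\phi|\le1\}$. We claim that it lies within $w_jK^{-j/2}$ of a subspace $W_j$ of dimension at most $3K^{j+1}$. For $j=0$, take $W_0=\{0\}$. For $j\ge1$, split $F$ into its projection on $V_j$ and a remainder $F^\perp$. The projection contributes an element of $\R^K\otimes V_j$. The operator $\phi\mapsto\int\phi\,\chi\otimes F^\perp d\mu$ on $L^2(\mu)$ has squared Hilbert--Schmidt norm at most $Kw_j^2$. After removing its leading $K^{j+1}$ singular directions, its norm is at most $w_jK^{-j/2}$. This proves the claim.

Now let $4\le\ell\le K$, and fix a point $u_I$ in each nonempty hull at level $\ell$. For $u$ in the same hull, \eqref{eq:rsmooth} shows that $h=u-u_I$ belongs to $K^{1-\alpha\ell}\mathcal B$. Differentiating $\Phi$ gives
\[
\Phi(u)=\Phi(u_I)+\int_0^1\mathcal S\{\Phi(u_I+sh)\otimes h\}\,ds .
\]
Here $\mathcal S$ acts on tensors of order $j\le L$ by moving the last factor to each of the $j$ positions and summing, and it annihilates order $L+1$. Thus $\mathcal S$ is linear, with $\|\mathcal S\|\le L$.

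We approximate the integrand by a sparse tensor product, in the manner of Smolyak~\cite{Smolyak}. Let $\bar V_i=V_0+\dots+V_i$, of dimension at most $4K^i$. Decompose $v=\Phi(u_I+sh)$ orthogonally as $\sum_{i=0}^{\ell-4}v_i$, where $v_i\in\bar V_{i+1}\ominus\bar V_i$ for $i<\ell-4$, and the last term is orthogonal to $\bar V_{\ell-4}$. As $u_I+sh\in\mathcal C_\ell$, we have $\|v_i\|\le w_i$. With $j=\ell-4-i$, it follows that
\[
\operatorname{dist}(v_i\otimes h,\ \bar V_{i+1}\otimes W_j)\le K^{1-\alpha\ell}w_iw_jK^{-j/2};
\]
for the last term this is just a bound on its norm. These product spaces have total dimension at most $12\ell K^{\ell-2}\le K^\ell$. Their images under $\mathcal S$, together with the vectors $\Phi(u_I)$, span a space of dimension at most $2K^\ell$. Writing $s_\ell=-\log_Kw_\ell\ge-1$ and using $L\ell\le K^2$, we conclude that
\begin{equation}\label{eq:recursion}
s_\ell\ge\alpha\ell-3+\min_{i+j=\ell-4}(s_i+s_j+j/2).
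\end{equation}

Fix $\lambda'>\lambda$. We show by induction that $s_\ell\ge(\ell\log\ell)/\lambda'-C'\ell-1$ for $0\le\ell\le K$, with $C'$ depending only on $\alpha$ and $\lambda'$. Substituting this bound and~\eqref{eq:gibbs} into~\eqref{eq:recursion} gives
\[
s_\ell\ge\frac{(\ell-4)\log(\ell-4)}{\lambda'}+\Bigl(1-\frac{\lambda}{\lambda'}\Bigr)\alpha\ell-C'\ell-5 .
\]
This implies the bound at $\ell$ once $\ell$ exceeds a constant not depending on $C'$. The remaining values of $\ell$ are covered by taking $C'$ large.

We require $s_\ell\ge s$, where $s=\gamma\log n/\log K$. Since $\log s=\Lambda+O(1)\to\infty$ and $\lambda'>\lambda$ is arbitrary, this holds for some $\ell=\{\lambda+o(1)\}s/\Lambda\le K$. Then $\log(2K^\ell)=\{\lambda\gamma+o(1)\}(\log n)/\Lambda$, as required.
\end{proof}

\begin{proposition}[Reduction to few blocks]\label{prop:blocks}
Assume~\eqref{eq:rsmooth}. Let $P_1,P_2$ be orthogonal projections of ranks $D_1,D_2$, with $\|F-P_1F\|_\infty\le n^{-1/4}$ and $\|F-P_2F\|_\infty\le n^{-1/2}$. Then there is a binned model $(\mu',r')$ with at most $k=K^3(D_1^2+D_2)$ blocks such that $\|t(T)-t'(T)\|\le CL^2n^{-1/2}$ for all trees with at most $L$ edges.
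\end{proposition}

\begin{proof}
We first choose the measure. Put $G=P_1F$. Let $V$ be the span of $1$ and the coordinate functions of $\chi\otimes G$, so that $D=\dim V\le2KD_1$. Lewis's lemma~\cite{Lewis} states that a $D$-dimensional subspace of $L^1(\mu)$ has a basis $g_1,\dots,g_D$ for which
\[
\int\frac{g_ig_j}{w}\,d\mu=\mathbf 1\{i=j\},\qquad\text{where }w=\Bigl(D^{-1}\sum_ig_i^2\Bigr)^{1/2}.
\]
Take such a basis of $V$. Then $w>0$ and $\int w\,d\mu=1$. Write $(Rg)(x)=\int r(x,y)g(y)\,\mu(dy)$. Let $U$ be the span of the bin indicators, the coordinate functions of $\chi\otimes P_2F$, and the functions $g_ig_j/w$ and $g_i\,Rg_j$. It contains $1$ and $w$, and $64\dim U\le k$.

Define $\kappa(y,z)=\sum_ig_i(y)g_i(z)/w(y)$. Every probability measure $\nu$ that agrees with $\mu$ on $U$ satisfies
\begin{equation}\label{eq:kappa}
\int g(y)\kappa(y,z)\,\nu(dy)=g(z)\quad(g\in V),\qquad\int\frac{\kappa(y,z)^2}{w(z)}\,\nu(dz)=D .
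\end{equation}
By Lemma~\ref{lem:thin}, one such measure $\mu'$ has at most $k$ atoms and obeys
\begin{equation}\label{eq:disc}
\Bigl|\int r(x,z)\kappa(y,z)\,(\mu-\mu')(dz)\Bigr|\le C\sqrt{\frac{D\log n}{k}}\qquad(x,y\in\cX).
\end{equation}

Next we correct the kernel. Let $(\Delta\phi)(y)=\int\kappa(y,z)\phi(z)\,(\mu-\mu')(dz)$, and obtain $r'$ by applying $I+\Delta$ to $r$ in each variable. Then $r'$ is symmetric. By~\eqref{eq:kappa} and Cauchy--Schwarz, $\|\Delta\phi\|_\infty\le2\sqrt D\|\phi\|_\infty$. Together with~\eqref{eq:disc}, this gives
\[
|r'-r|\le C(2+2\sqrt D)\sqrt{D\log n/k}=o(1).
\]
Thus $(\mu',r')$ is a binned model. For $g\in V$, the first identity in~\eqref{eq:kappa} gives $\int g\,(I+\Delta)\phi\,d\mu'=\int g\phi\,d\mu$ for every $\phi$. Also $\Delta Rg=0$, because $g_i\,Rg\in U$. Hence $\int r'(x,y)g(y)\,\mu'(dy)=(Rg)(x)$, and so
\begin{equation}\label{eq:same}
\cR'G=\cR G .
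\end{equation}
Combining~\eqref{eq:contract}, \eqref{eq:fixed} and~\eqref{eq:same} yields $\|F'-F\|_\infty\le\frac14(\|F'-G\|_\infty+\|F-G\|_\infty)$. It follows that $\|F'-G\|_\infty\le2n^{-1/4}$.

It remains to show that tree densities are accurate to the square of this error. We use a stationary expression modeled on the Bethe free energy~\cite{YFW}. Fix $T$. For adjacent vertices $u,v$, remove the edge $uv$, root the component of $u$ at $u$, and give it any plane order. Let $F_{uv}$ and $G_{uv}$ be the corresponding components of $F$ and $G$. With tensor factors labeled by the vertices of $T$, define
\[
B(G)=\sum_{v}\int\chi\otimes\bigotimes_{u\sim v}\cR G_{uv}\,d\mu-\sum_{\{u,v\}\in E(T)}\int\chi\otimes G_{vu}\otimes\cR G_{uv}\,d\mu .
\]
Each edge term is symmetric in $u$ and $v$, because $r$ is symmetric. Regard $B$ as a polynomial in the family $(G_{uv})$. At $(F_{uv})$ every integral equals $t(T)$, and $T$ has one more vertex than it has edges, so $B(F)=t(T)$. The derivative there vanishes, since a change in $G_{uv}$ affects the terms for the vertex $v$ and the edge $uv$ equally. All terms are multilinear, and the factors $\cR G_{uv}$ have norm at most $1$ on the segment from $F$ to $G$. Taylor's formula therefore gives
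\[
\|B(G)-t(T)\|\le CL^2\|G-F\|_\infty^2\le CL^2n^{-1/2}.
\]
In the same way, $\|B'(G)-t'(T)\|\le CL^2n^{-1/2}$.

By~\eqref{eq:same}, $B(G)$ and $B'(G)$ have the same integrands. Note that $\cR G=(I\otimes P_1)\cR F$. Each vertex integrand is thus $\chi$ tensored with the image of $(\cR F)^{\otimes\deg v}$ under a fixed linear contraction. Each edge integrand is $\chi$ tensored with such an image of $F\otimes\cR F$. By~\eqref{eq:fixed}, both of these tensors consist of components of $F$, apart from one term of order $L+1$ whose norm is at most $4^{-L}\le1/n$. Finally, $\mu$ and $\mu'$ agree on $\chi\otimes P_2F$, so~\eqref{eq:contract} gives $\|\int\chi\otimes F\,d(\mu-\mu')\|\le2n^{-1/2}$. Hence $\|B(G)-B'(G)\|\le CLn^{-1/2}$, which completes the proof.
\end{proof}

\begin{lemma}[Connected sets and a zero-free region]\label{lem:zero}
Suppose the pairs of nodes carry weights $b_e\ge0$ with $\sum_{e\ni i}b_e\le\sigma$ for all $i$. Then $\sum_S\prod_{e\in S}b_e\le(4\sigma)^s$, where $S$ ranges over connected sets of $s$ edges that meet a given node. If $\sigma\le1/24$, the $\xi_i$ are independent, and $u_e=u_e(\xi_i,\xi_j)$ are complex with $|u_e|\le b_e$, then $\E\prod_e(1+u_e)\ne0$.
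\end{lemma}

\begin{proof}
Take a spanning tree of $S$, and attach the other edges to it as leaves. This exhibits $S$ as the image of a rooted plane tree with $s$ edges. There are at most $4^s$ such trees, and each contributes at most $\sigma^s$.

For a set $I$ of nodes, let $Z_I=\E\prod_{e\subseteq I}(1+u_e)$. We show by induction that $|Z_I/Z_{I\setminus i}-1|\le1/2$ for $i\in I$. Expanding the product and isolating the component of $i$ gives
\[
Z_I=Z_{I\setminus i}+\sum_{S\ne\emptyset}Z_{I\setminus V(S)}\,\E\prod_{e\in S}u_e .
\]
By induction, $|Z_{I\setminus V(S)}|\le2^{|S|}|Z_{I\setminus i}|$. The claim follows, since $\sum_{s\ge1}(8\sigma)^s\le1/2$.
\end{proof}

Lemma~\ref{lem:zero} is a standard polymer estimate; see Gruber and Kunz~\cite{GK}.

\begin{lemma}[Thinning with exact constraints]\label{lem:thin}
Let $U$ be a space of real functions on $\cX$ containing $1$ and a function $w>0$ with $\int w\,d\mu=1$. Let $\Psi$ be a finite family of functions. Suppose that $\int\psi^2/w\,d\nu\le D$ for all $\psi\in\Psi$ and all probability measures $\nu$ agreeing with $\mu$ on $U$. If $k\ge64\dim U$, then one such $\nu$ has at most $k$ atoms and satisfies
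\[
\max_{\psi\in\Psi}\Bigl|\int\psi\,d(\mu-\nu)\Bigr|\le C\sqrt{D\log(2|\Psi|)/k}.
\]
\end{lemma}

\begin{proof}
We use the partial coloring lemma of Lovett and Meka~\cite{LM}, with its tolerance sent to zero by compactness. It states that if $v_j\in\R^m$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$, then some $\sigma\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$, and $|\langle\sigma,v_j\rangle|\le c_j\|v_j\|$ for all $j$.

Suppose that $\nu$ agrees with $\mu$ on $U$ and has $N>k$ atoms. Some $m\ge N/2$ of them satisfy $w(z)\nu(z)\le2/N$. On these atoms, use the vectors $(u(z)\nu(z))_z$ for a basis of $U$, with $c_j=0$, and the vectors $(\psi(z)\nu(z))_z$, with $c_j=4\sqrt{\log(2|\Psi|)}$. The latter have squared norm at most $2D/N$. The lemma applies because $\dim U+1\le m/16$.

After changing the sign of $\sigma$ if necessary, at least $N/8$ of its coordinates equal $-1$. Multiply the corresponding $m$ masses by $1+\sigma_z$. This removes at least $N/8$ atoms and preserves the integrals of $U$. It changes the integral of each $\psi$ by at most $C\sqrt{D\log(2|\Psi|)/N}$. Starting from $\mu$, repeat this step until at most $k$ atoms remain. The errors are dominated by a geometric series, which gives the result.
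\end{proof}

\section{Auxiliary results for the proofs of Theorems~\ref{thm:lower} and~\ref{thm:equal}}\label{app:lower}

\begin{proposition}[Testing with tree functionals]\label{prop:test}
Fix $\eta>0$, and let $v=v_n$ satisfy $v\log d=o(\log n)$. Let $f_n$ be a graphon with $q\le2$. Let $\mathcal P_n$ be a family of blockmodels that is closed under deleting blocks and renormalizing the masses. Suppose that every member with $q\le16$ differs from $f_n$ by at least $n^{-1/2+\eta}$ in some tree functional of size $v$. Then $\inf_{P\in\mathcal P_n}\TV(P_{f_n},P)\to1$.
\end{proposition}

\begin{proof}
We first estimate~\eqref{eq:tau} with mean square error $n^{-1+o(1)}$, uniformly over models with $q\le16$. We may suppose that $T$ has $v$ vertices. To each vertex $u$ assign two sets $I_u,I_u'$ of $N=\lfloor n/(2v)\rfloor$ nodes, all disjoint. For $i\in I_u$, put $Z_i=\prod_{j\in I_u'}\{1+\ii\zeta_uA_{ij}/(N\rho)\}$, and define
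\[
Y=N^{-v}\rho^{1-v}\sum_{(i_u)\in\prod_uI_u}\ \prod_{uu'\in E(T)}A_{i_ui_{u'}}\prod_uZ_{i_u}.
\]
Its mean is~\eqref{eq:tau} with each $e^{\ii\zeta_uq}$ replaced by $(1+\ii\zeta_uq/N)^N$. Since $\tau(T,0)\le16^v=n^{o(1)}$, the bias is at most $n^{-1+o(1)}$.

By~\eqref{eq:regime} we have $N\rho\ge d^{2/3}$, and hence $|Z_i|^2\le\prod_{j\in I_u'}(1+A_{ij}/d)$. This gives the crude bound $\E|Y|^2\le(Cn)^{2v}=e^{o(\log^2n)}$. Let $\mathcal G$ be the event that all degrees are at most $32d$; its complement has probability at most $ne^{-5d}$. By Cauchy--Schwarz, $\hat\tau=Y\mathbf 1_{\mathcal G}$ also has bias at most $n^{-1+o(1)}$.

On $\mathcal G$, each node appears as an index in at most $(32d)^{v-1}=n^{o(1)}$ nonzero terms of $Y$, and each contributes at most $e^{16v}/N$ in modulus. In particular, $|\hat\tau|\le n^{o(1)}$. If two graphs in $\mathcal G$ differ only in the edges at one node, then only terms indexed by that node or its neighbors are affected. Thus $\hat\tau$ changes by at most $n^{-1+o(1)}$. Now generate the edges from independent uniform variables $U_{ij}$, and apply the Efron--Stein inequality to the $n$ independent groups $(\xi_i,(U_{ij})_{j<i})$. This bounds the variance of $\hat\tau$ by $n^{-1+o(1)}$.

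As $2^v=n^{o(1)}$, every tree functional of size $v$ can be estimated to the same accuracy. Chebyshev's inequality then separates $f_n$ from each member of $\mathcal P_n$ with $q\le16$, with errors tending uniformly to zero.

For a general member $P$, call a block heavy if $q>8$ there. Let $\mathcal D$ be the event that all degrees are at most $3d$. Chernoff's bound shows that $P_{f_n}(\mathcal D)\to1$. It also shows that, under $P$, the probability that $\mathcal D$ holds and some node is heavy tends to zero. If the heavy blocks have mass above $1/2$, it follows that $P(\mathcal D)\to0$. Otherwise, conditioning on the absence of heavy nodes gives a member $P'$ of $\mathcal P_n$ with $q\le16$. For every event $\mathcal E$ we then have $P(\mathcal E\cap\mathcal D)\le P'(\mathcal E)+o(1)$. Taking $\mathcal E$ to be the event that the test above prefers $f_n$ to $P'$ completes the proof.
\end{proof}

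\begin{proposition}[A graphon with high tensor rank]\label{prop:hard}
There is a graphon $f\in\cF$ with $q\le2$ and the following property. Let $J\ge3$ be fixed and odd, and let the integers $m=m_n$ satisfy $m/\log d\to\infty$. Then every blockmodel with at most $2^{(J-2)m}$ blocks differs from $f$ by at least
\[
2^{-\{1+o(1)\}(J+1)m\log(m/\log d)/\lambda}
\]
in a tree functional of size $O(m/\log d)$.
\end{proposition}

\begin{proof}
Write $e_s(x)=e^{2\pi\ii sx}$. We construct sets of frequencies, then the graphon, and finally the functionals.

\emph{Frequencies.} Let $B=\lceil1/p\rceil+1$ and $K_\ell=\ell^a2^\ell$, where the integer $a$ satisfies $(1-p/2)^a\le1/4$ and $2^a\ge8B$. For $\ell\ge2$ we define a set $S_\ell$ of $B2^\ell$ even integers in $(K_{\ell-1},K_\ell)$, divided into $B$ parts of size $2^\ell$. For $\ell\le2/p$ the choice is arbitrary. For larger $\ell$, put
\[
j=j(\ell)=\lfloor p\ell\rfloor,\qquad i=i(\ell)=\ell-j,
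\]
so that $i\ge j\ge\max(2,p\ell/2)$. Each value of $j$ arises from at most $B-1$ values of $\ell$. We may therefore assign to $\ell$ its own part $C_\ell=\{s_1,\dots,s_{2^j}\}$ of $S_j$, keeping one part of every $S_j$ in reserve. Set
\[
\phi(s_t)=K_{\ell-1}+tK_i,\qquad S_\ell=S_i+\phi(C_\ell).
\]
Since $S_i\subset(0,K_i)$, these sums are distinct and avoid $\phi(C_\ell)$. Both $S_\ell$ and $\phi(C_\ell)$ lie in $(K_{\ell-1},K_\ell)$, because $K_{\ell-1}$ and $(2^j+1)K_i$ are each at most $K_\ell/2$. Thus $\phi(C_\ell)$ is disjoint from $S=\bigcup_{\ell'}S_{\ell'}$.

\emph{The graphon.} To each $s\in S$ we attach a trigonometric polynomial $\psi_s$. Let $c>0$ be a small constant. For $s\in C_\ell$, put
\[
\psi_s=\epsilon_s\gamma_\ell\,e_{\phi(s)},\qquad\gamma_\ell=c\,\ell^{-3}K_\ell^{-\alpha}2^{-j/2}.
\]
The signs $\epsilon_s$ are chosen so that $|\sum_{s\in C_\ell}\epsilon_se_{\phi(s)}(x)e_{-s}(y)|\le C\sqrt{2^j\ell}$ everywhere. Random signs achieve this, by Hoeffding's inequality on a grid of mesh $(2^jK_\ell)^{-1}$; this is the Salem--Zygmund bound~\cite{Kahane}.

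For each odd $J\ge3$ and each $m\ge\max(J,10)$, let $D=\lfloor2^m/m^3\rfloor$. From the reserved part of $S_m$, take distinct elements $s_0$ and $s_{h,t}$, for $1\le h\le J$ and $0\le t<D$. There is room to use different elements for different $J$. With $\gamma=c\,2^{-3Jm}$, put
\[
\psi_{s_{h,t}}=\gamma\,e_{1+2tD^{h-1}},\qquad\psi_{s_0}=\gamma\sum_{\mathbf t}\Sigma_{\mathbf t}\,e_{-J-2\sum_ht_hD^{h-1}},
\]
where $\Sigma$ is an array of signs indexed by $\mathbf t\in\{0,\dots,D-1\}^J$. All these frequencies are odd. By uniqueness of expansions in base $D$,
\begin{equation}\label{eq:gadget}
\int_0^1\psi_{s_0}\prod_{h=1}^J\psi_{s_{h,t_h}}\,dx=\gamma^{J+1}\Sigma_{\mathbf t}.
\end{equation}

We choose $\Sigma$ by the counting argument used for sign rank in~\cite{AFR}. Warren's theorem~\cite{Warren} states that $N$ real polynomials of degree at most $J$ in $V\le N$ variables have at most $(4eJN/V)^V$ strict sign patterns. Consider complex arrays that are sums of $2^{(J-2)m}$ arrays of rank one. The real parts of their entries are $N=D^J$ polynomials of degree $J$ in $V=2JD\,2^{(J-2)m}$ variables. For fixed $J$ we have $V=o(N)$ as $m\to\infty$, so fewer than $2^N$ patterns occur for large $m$. Let $\Sigma$ be a pattern that does not occur, and for the remaining $m$ choose it arbitrarily.

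Put $\psi_s=0$ for all other $s\in S$, and define
\[
f(x,y)=1+c(x+y-1)+2\operatorname{Re}\sum_{s\in S}\{\psi_s(x)e_{-s}(y)+\psi_s(y)e_{-s}(x)\},
\]
with terms grouped by $\ell$ and by $(J,m)$. By Bernstein's inequality, a trigonometric polynomial of degree $N$ has $\alpha$-H\"older constant at most $CN^\alpha$ times its supremum. The groups therefore have suprema and H\"older constants at most $Cc\,\ell^{-5/2}$ and $Cc\,2^{-Jm}$, respectively. These bounds are summable, and so $f\in\cF$ for small $c$. No $\psi_s$ has a frequency in $\{0\}\cup S\cup(-S)$. Hence
\begin{equation}\label{eq:action}
q(x)=1+c(x-\tfrac12),\qquad\cT e_s=\psi_s+\kappa_s\quad(s\in S),
\end{equation}
where $\kappa_s=c\int ye_s(y)\,dy$ is a constant of modulus at most $1$.

\emph{The functionals.} Let $\ell_0=\lfloor\frac17\log_2d\rfloor$. Put $\beta_\ell=1$ for $\ell\le\ell_0$, and $\beta_\ell=\beta_i\beta_j\gamma_\ell$ for $\ell>\ell_0$. In an arbitrary model, define functions $E_s$ and $M_s$ for $s\in S_\ell$ by $M_s=\cT E_s-\beta_\ell\kappa_s$ and
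\[
E_s=\begin{cases}
\exp[2\pi\ii s\{\tfrac12+(q-1)/c\}]&\text{if }\ell\le\ell_0,\\
\epsilon_{s''}E_{s'}M_{s''}&\text{if }\ell>\ell_0,\ s=s'+\phi(s''),\ s'\in S_i,\ s''\in C_\ell .
\end{cases}
\]
For our graphon, \eqref{eq:action} and induction give $E_s=\beta_\ell e_s$ and $M_s=\beta_\ell\psi_s$. For the given $J$ and $m$, set
\[
Y_{\mathbf t}=\int M_{s_0}\prod_{h=1}^JM_{s_{h,t_h}}\,d\mu .
\]
For our graphon this equals $(\beta_m\gamma)^{J+1}\Sigma_{\mathbf t}$, by~\eqref{eq:gadget}. For a blockmodel, the array $Y$ is a sum of arrays of rank one, with one term for each block. If there are at most $2^{(J-2)m}$ blocks, then our choice of $\Sigma$ gives $\Sigma_{\mathbf t}\operatorname{Re}Y_{\mathbf t}\le0$ for some $\mathbf t$. The two values of this entry differ by at least $(\beta_m\gamma)^{J+1}$.

We check that $Y_{\mathbf t}$ is a tree functional of the stated size. The recursion from level $m$ ends at levels between $p\ell_0/2$ and $\ell_0$, whose sum is $m$. Each terminal level supplies one vertex. That vertex carries a constant of modulus one and a factor $e^{\ii\zeta q}$, with $|\zeta|\le2\pi K_{\ell_0}/c\le d^{1/6}$. Including the root, there are $v=O(m/\log d)$ vertices. Expanding each $M_s$ into its two terms produces at most $2^v$ terms of the form~\eqref{eq:tau}, with coefficients of modulus at most $1$.

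It remains to bound $y_\ell=-\log_2\beta_\ell$. As $\ell\to\infty$, we have $-\log_2\gamma_\ell=\{\alpha+p/2+o(1)\}\ell$. By the equality case of~\eqref{eq:gibbs},
\[
\ell\log\ell-i\log i-j\log j=\{\lambda(\alpha+p/2)+o(1)\}\ell .
\]
Fix $0<\lambda'<\lambda$. Since $\ell_0\to\infty$, these relations and induction give, for large $n$,
\[
y_\ell\le\frac{\ell}{\lambda'}\log\frac{2\ell}{p\ell_0}\qquad(\ell\ge p\ell_0/2),
\]
the case $\ell\le\ell_0$ being immediate. Thus $y_m\le\{1+o(1)\}m\log(m/\log d)/\lambda$. As $-\log_2\gamma=O(m)$, the stated bound follows.
\end{proof}

\end{document}
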